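# A Short Proof of Asymptotic Normality for the Fully-Bayes Empirical Bayes Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doss and Linero estimate the maximizer of a marginal likelihood by maximizing a Rao-Blackwellized average along a Markov chain. Their main theorem says that this estimate is asymptotically normal, and they reach it through empirical process theory and a separate consistency theorem. We give a short proof that needs neither. A deterministic inequality compares the error of the estimate with the gradient of the average at one fixed point, and a first-moment bound shows that the inequality applies. The only limit theorems quoted are the ergodic theorem and the central limit theorem for a single function of the chain. The argument dispenses with one of the two envelope conditions, and it determines exactly when the conclusion holds. The original statement needs three qualifications: the maximizer must be interior, the moment condition must account for the prior, and the limiting covariance may be singular. Examples show that each is unavoidable.

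*Key words and phrases:* Hyperparameter selection, marginal likelihood, Markov chain Monte Carlo, quadratic growth, regeneration.

## 1 Introduction

Let $\ell(\theta)$ be the likelihood of the observed data, and let $\{\nu_h,\ h\in\mathcal H\}$ be a family of priors for $\theta$. The empirical Bayes choice of the hyperparameter is the point $h_0$ that maximizes $m(h)=\int\ell(\theta)\,\nu_h(d\theta)$. This point must usually be found by simulation.

Doss and Linero (2024) proceed by giving $h$ a prior density $\pi$. In the enlarged model, let $P$ be the posterior distribution of $\theta$, and let $p\propto m\pi$ be the posterior density of $h$. Let $f_h(\theta)$ be the conditional density of the hyperparameter at $h$, given $\theta$ and the data. The function $M=p/\pi$ is a positive multiple of $m$. From a Markov chain $\theta_1,\theta_2,\ldots$ with invariant distribution $P$, one forms

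$$
\hat p_n(h)=\frac1n\sum_{i=1}^n f_h(\theta_i),\qquad \widehat M_n=\hat p_n/\pi,\qquad \hat h_n=\arg\max_h\widehat M_n(h).
$$

Their main result, Theorem 2, is that under ten regularity conditions

$$
n^{1/2}(\hat h_n-h_0)\xrightarrow{d}\mathcal N_k(0,\Sigma). \tag{1.1}
$$

(Statements and numbering attributed to Doss and Linero are those of their preprint.)

The usual route to such a result has two stages. One first proves that $\hat h_n$ is consistent, by a uniform law of large numbers for the objective function. One then expands the gradient, which calls for a second uniform law, this time for the Hessian. Following Doss and Park (2018), Doss and Linero obtain uniformity by writing the average as a ratio of sums over regeneration tours and applying empirical process theory to those sums.

Our aim is to prove (1.1) directly. Because $M$ falls off at least quadratically over the whole of $\mathcal H$, control of the Hessian already places $\hat h_n$ within a constant multiple of $|\nabla\widehat M_n(h_0)|$ of $h_0$. The first stage can therefore be omitted. For the Hessian, the ergodic theorem gives convergence at each point, so only a modulus of continuity has to be bounded. Since $n$ steps meet at most $n$ tours, first moments suffice for this, and no limit theorem for tours is required.

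Section 2 states the theorem and relates it to earlier work. Section 3 gives three examples which show that the original statement has to be qualified. The proof is in Section 4, which can be read immediately after Section 2.1.

## 2 The Limiting Distribution of the Estimated Argmax

We first give the conditions and the theorem, and then compare our argument with earlier ones.

### 2.1 Conditions and Statement of the Theorem

Throughout, the chain is Harris ergodic with invariant distribution $P$, and it is *regenerative*. This means that there are random times $1=\tau_0<\tau_1<\cdots$ such that the tours $(\theta_i:\tau_{r-1}\le i<\tau_r)$ are iid and their lengths $N_r=\tau_r-\tau_{r-1}$ have finite mean. Put

$$
S_{h,r}=\sum_{i=\tau_{r-1}}^{\tau_r-1}f_h(\theta_i).
$$

We write $Pg=\int g\,dP$, and reserve $\Pr$ and $E$ for the chain. Derivatives are taken in $h$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\infty$ is its supremum over $\mathcal H$. These are the conditions of Doss and Linero, with their labels.

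- **C1** $\mathcal H\subset\mathbb R^k$ is compact and convex.
- **C2** $\pi$ is positive and of class $C^2$ on $\mathcal H$.
- **C3** $h\mapsto f_h(\theta)$ is of class $C^2$ on $\mathcal H$ for each $\theta$.
- **C4** $\nabla^j(Pf_h)=P(\nabla^jf_h)$ for $j=1,2$.
- **C5** $m$ is of class $C^2$ on $\mathcal H$, and $\nabla^2m(h_0)$ is invertible.
- **C6** The maximizers $h_0$ and $\hat h_n$ are unique.
- **C7** The chain is geometrically ergodic.
- **C8** For each $h$, $P|\nabla f_h|^{2+\epsilon}<\infty$ for some $\epsilon>0$.
- **C9** $E\sup_hS_{h,1}<\infty$.
- **C10** $E\sup_h|\nabla^2S_{h,1}|<\infty$.

We use two standard facts about a fixed vector-valued function $g$. Both hold for every initial distribution.

*Ergodic theorem* (Meyn and Tweedie, 1993, Chapter 17). If $P|g|<\infty$, then $n^{-1}\sum_{i=1}^ng(\theta_i)\to Pg$ almost surely.

*Central limit theorem* (Ibragimov and Linnik, 1971, Theorem 18.5.3; see Jones, 2004). If C7 holds, $Pg=0$, and $P|g|^{2+\epsilon}<\infty$ for some $\epsilon>0$, then $n^{-1/2}\sum_{i=1}^ng(\theta_i)\xrightarrow{d}\mathcal N(0,V_g)$. Here $V_g$ is the sum, over all integer lags, of the stationary autocovariance matrices of $g(\theta_i)$.

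Define

$$
J=-\nabla^2M(h_0),\qquad
\psi(\theta)=\frac{\nabla f_{h_0}(\theta)}{\pi(h_0)}-\frac{f_{h_0}(\theta)\nabla\pi(h_0)}{\pi(h_0)^2},\qquad
Z_n=\nabla\widehat M_n(h_0)=\frac1n\sum_{i=1}^n\psi(\theta_i).
$$

**Theorem 1** *Assume C1–C6 and C10, and let $h_0$ be an interior point of $\mathcal H$. Then $J$ is positive definite, and the following hold.*

1. *There are random variables $\varepsilon_n$, tending to $0$ in probability, such that with probability tending to $1$,*
$$
|J(\hat h_n-h_0)-Z_n|\le\varepsilon_n|Z_n|. \tag{2.1}
$$
2. *For any covariance matrix $\Sigma$, (1.1) holds if and only if $n^{1/2}Z_n\xrightarrow{d}\mathcal N_k(0,J\Sigma J)$.*
3. *If C7 holds and $P|\psi|^{2+\epsilon}<\infty$ for some $\epsilon>0$, then (1.1) holds with $\Sigma=J^{-1}V_\psi J^{-1}$. This matrix is positive definite exactly when $V_\psi$ is.*

**Relation to the Original Statement** Doss and Linero assert (1.1), with $\Sigma$ positive definite, under C1–C10. Part 3 is that theorem, without C9 and with three points made explicit.

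(a) *The maximizer is interior.* Their conclusion forces this. If $h_0$ is on the boundary, convexity gives a vector $v\ne0$ with $v^\top(\hat h_n-h_0)\le0$ for all $n$, which rules out a nondegenerate normal limit.

(b) *The moment condition concerns the gradient of $f_h/\pi(h)$, and is needed only at $h_0$.* For a uniform prior, or whenever $\nabla\pi(h_0)=0$, it is C8 at that point. For a general prior it follows from C8 together with $Pf_{h_0}^{2+\epsilon}<\infty$. Doss and Linero assume this last moment for their pointwise limit theorem (their equation (2.5)), but do not repeat it among C1–C10.

(c) *Positive definiteness of $\Sigma$ requires that of $V_\psi$.* It does not follow from C1–C10.

Section 3 shows that the statement is false if any one of these qualifications is dropped. Moreover, no valid case is lost. By (a) and Part 2, under C1–C10 the original conclusion holds precisely when $h_0$ is interior and the single average $Z_n$ obeys a nondegenerate central limit theorem.

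### 2.2 Comparison with Other Proofs

The closest earlier result is Theorem 4 of Doss and Park (2018), whose conditions A1–A5 correspond to C7, C8, C5, C9 and C10. Their development starts from a Glivenko-Cantelli theorem based on bracketing. They identify the mean of a tour sum, transfer the uniform law to the chain through a ratio of tour averages, and deduce consistency from a lemma on maximizers. Their normal limit is expressed through second moments of tour sums. Doss and Linero outline the same strategy in their Section 2.1. Our comparison is with these two accounts, and not with the text of the supplement to the latter paper.

None of those steps occurs below. There is one uniform convergence statement, and we prove it in full. Tours enter only because C10 is phrased in terms of them. We do not use, or reprove, the other two theorems of Doss and Linero.

Expansion of the gradient is also the method of Geyer (1994) and of Miasojedow, Niemiro and Rejchel (2018) for Monte Carlo maximum likelihood. Their normality theorems take consistency, and uniform control of higher derivatives, as hypotheses. The latter authors note that the classical uniform law extends to Markov chains. Here that would require $P\sup_h|\nabla^2f_h|<\infty$, whereas C10 permits cancellation within a tour. For the same reason C10 does not bound an unfinished tour, which we handle in (4.5).

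The devices we use are individually classical. Inequality (4.2) is the standard stability argument under quadratic growth (Bonnans and Shapiro, 2000, Proposition 4.32). For the passage from pointwise to uniform convergence by equicontinuity, see Newey (1991). Formula (4.5) is the last-exit decomposition of renewal theory. The simplification comes from combining them.

## 3 Illustrations

A single construction gives an example for each of (a)–(c). Let $B$ be the closed unit ball of $\mathbb R^3$, let $\mathcal H=[-1,1]\times B$, and write $h=(s,t)$. Take $\pi(h)\propto1/(\kappa+s)$ with $\kappa>1$. Let $\phi$ be the $C^2$ probability density on $\mathbb R^3$ proportional to $(1-|t|^2)_+^3$, and define densities on $\mathcal H$ by

$$
f_h(1)=\tfrac12(1-s)\phi(t),\qquad f_h(j)=\tfrac12j^3\phi(jt),\quad j=2,3,\ldots.
$$

Let $P$ have masses $q_1,q_2,\ldots$, with $q_1>0$ and $\sum j^5q_j<\infty$. Draw the $\theta_i$ independently from $P$, so that each step is a tour.

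These objects come from a Bayesian model. For a small $b>0$, put $\nu_h(j)=bq_jf_h(j)/\pi(h)$ for $j\ge1$, and give the remaining mass to $\theta=0$. If we observe only that $\theta\ne0$, the posterior density of $(h,j)$ is $q_jf_h(j)$, as required.

Conditions C1–C3 and C7 are clear. The function $f_h(j)$ and its first two derivatives are $O(j^5)$ uniformly in $h$. This gives C4, C9, C10 and the smoothness of $m$. For fixed $h$, $\nabla f_h(j)=0$ for all large $j$, whether or not $t=0$, and this gives C8.

Both $M$ and $\widehat M_n$ are proportional to $(\kappa+s)\sum w_jf_h(j)$, where the $w_j$ are the $q_j$ or the empirical frequencies. Such a function can be maximal only at $t=0$, where it is proportional to

$$
(\kappa+s)\Big(\sum_jj^3w_j-w_1s\Big).
$$

This is strictly concave or strictly increasing in $s$, so C6 holds. At any point $(s,0)$ with $s<1$, the Hessian of $M$ is block diagonal and negative definite. Thus C5, and with it all of C1–C10, holds in each case below.

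**(a) A Maximizer on the Boundary** Take $\kappa=11$ and $q_1=q_2=1/2$. Then $h_0=(-1,0)$, and the first coordinate of $\hat h_n-h_0$ is eventually $4(w_2/w_1-1)_+$. Multiplied by $n^{1/2}$, it converges in distribution to the positive part of a nondegenerate normal variable. So (1.1) fails.

**(b) A Missing Moment** Take $\kappa=2$ and $q_j\propto j^{-7}$. Then $h_0=(\tfrac12\sum j^{-4}-1,\,0)$ is interior. For $j\ge2$, the first coordinate of $\psi(j)$ is a fixed positive multiple of $j^3$, so its variance is infinite. For iid variables, a normal limit under the scaling $n^{1/2}$ requires finite variance (Gnedenko and Kolmogorov, 1954, Section 35). By Part 2 of Theorem 1, (1.1) fails for every $\Sigma$.

**(c) A Singular Limit** Take $\kappa=2$ and $q_1=1$. Then $h_0=(-1/2,0)$ is interior and all moments are finite. But $\widehat M_n=M$, so $\Sigma=0$.

## 4 Proof of Theorem 1

For a matrix-valued function $G$ on $\mathcal H$, let $\omega_\delta(G)=\sup_{|h-h'|\le\delta}|G(h)-G(h')|$. This is subadditive in $G$. If $G$ is continuous, it tends to $0$ with $\delta$, by C1.

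The first lemma is deterministic.

**Lemma 1** *The matrix $J$ is positive definite, and there is a constant $a>0$ with the following property. Let $F$ be of class $C^2$ on $\mathcal H$, and put $z=\nabla F(h_0)$ and $\eta=\|\nabla^2(F-M)\|_\infty$. If $|z|\le a^2$ and $\eta\le2a$, then every maximizer $h_0+u$ of $F$ satisfies*

$$
|Ju-z|\le a^{-1}\big(\eta+\omega_{|z|/a}(\nabla^2M)\big)\,|z|. \tag{4.1}
$$

*Proof.* Since $h_0$ is an interior maximizer, $\nabla M(h_0)=0$, and $J$ is positive definite by C5. Hence the ratio $(M(h_0)-M(h))/|h-h_0|^2$ has a positive lower limit at $h_0$. Elsewhere it is continuous, and positive by C6. By compactness it is at least $2a$ for some $a>0$. Decrease $a$ so that the closed ball of radius $a$ about $h_0$ lies in the interior of $\mathcal H$.

Using $F(h_0+u)\ge F(h_0)$, and then Taylor's theorem for $F-M$, we get

$$
2a|u|^2\le M(h_0)-M(h_0+u)\le(F-M)(h_0+u)-(F-M)(h_0)\le|z||u|+a|u|^2. \tag{4.2}
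$$

So $|u|\le|z|/a\le a$. The maximizer $h_0+u$ is therefore interior, and

$$
0=\nabla F(h_0+u)=z+\int_0^1\nabla^2F(h_0+tu)\,u\,dt.
$$

Each Hessian in the integral is within $\eta+\omega_{|z|/a}(\nabla^2M)$ of $-J$. Together with $|u|\le|z|/a$, this gives (4.1). ∎

We turn to the chain. Averaging a conditional density gives the marginal density, so $Pf_h=p(h)$ for almost every $h$. Both sides are continuous, by C2, C4 and C5, so equality holds for every $h$. By C4 and the ergodic theorem, for each fixed $h$,

$$
\nabla^j\hat p_n(h)\xrightarrow{\text{a.s.}}\nabla^jp(h),\qquad j=0,1,2. \tag{4.3}
$$

**Lemma 2** *$\|\nabla^2(\hat p_n-p)\|_\infty\to0$ in probability.*

*Proof.* Fix $\epsilon>0$, and for $\delta>0$ put

$$
U_r=\omega_\delta(\nabla^2S_{\cdot,r}),\qquad W_r=\sum_{i=\tau_{r-1}}^{\tau_r-1}\omega_\delta\big(\nabla^2f_\cdot(\theta_i)\big).
$$

Let $\rho$ be the index of the tour that contains time $n$. Since $\rho\le n$,

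$$
\omega_\delta(\nabla^2\hat p_n)\le\frac1n\sum_{r=1}^nU_r+W_\rho. \tag{4.4}
$$

Each tour is independent of its starting time, and at most one tour starts at any time $j$. Therefore

$$
\Pr(W_\rho>\epsilon)=\sum_{j=1}^n\Pr(\text{a tour starts at }j)\,\Pr(N_1>n-j,\ W_1>\epsilon)\le E\big(N_1\mathbf 1\{W_1>\epsilon\}\big). \tag{4.5}
$$

With Markov's inequality, it follows that for every $n$,

$$
\Pr\big(\omega_\delta(\nabla^2\hat p_n)>2\epsilon\big)\le\epsilon^{-1}EU_1+E\big(N_1\mathbf 1\{W_1>\epsilon\}\big). \tag{4.6}
$$

As $\delta\to0$, both $U_1$ and $W_1$ tend to $0$, by C3. The right side of (4.6) then tends to $0$ by dominated convergence, since $EN_1<\infty$ and $U_1\le2\sup_h|\nabla^2S_{h,1}|$, which is integrable by C10.

Now let $A$ be a finite $\delta$-net of $\mathcal H$. Then

$$
\|\nabla^2(\hat p_n-p)\|_\infty\le\max_{h\in A}|\nabla^2(\hat p_n-p)(h)|+\omega_\delta(\nabla^2p)+\omega_\delta(\nabla^2\hat p_n).
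$$

The first term tends to $0$ by (4.3), and the second is at most $\epsilon$ for small $\delta$. For such $\delta$, $\limsup_n\Pr(\|\nabla^2(\hat p_n-p)\|_\infty>4\epsilon)$ is at most the right side of (4.6). Let $\delta\to0$. ∎

*Proof of Theorem 1.* By (4.3), $\hat p_n-p$ and its gradient tend to $0$ at $h_0$. Integrating along segments from $h_0$ and using Lemma 2, we see that $\hat p_n-p$ and its first two derivatives tend to $0$ uniformly, in probability. By C2 and the product rule, the same is true of $\widehat M_n-M=(\hat p_n-p)/\pi$.

In particular, $Z_n$ and $\eta_n=\|\nabla^2(\widehat M_n-M)\|_\infty$ tend to $0$ in probability. So Lemma 1 applies to $F=\widehat M_n$ with probability tending to $1$. This is Part 1, with $\varepsilon_n=a^{-1}\big(\eta_n+\omega_{|Z_n|/a}(\nabla^2M)\big)$.

When $\varepsilon_n\le1/2$, (2.1) gives $|Z_n|\le2|J(\hat h_n-h_0)|$. Hence, if either $n^{1/2}Z_n$ or $n^{1/2}J(\hat h_n-h_0)$ converges in distribution, then $n^{1/2}Z_n$ is bounded in probability. By (2.1), the difference of the two sequences then tends to $0$ in probability. This proves Part 2.

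Finally, $P\psi=\nabla M(h_0)=0$ by C4. Part 3 follows from Part 2 and the central limit theorem for $g=\psi$. ∎

**Remark 1** One may instead stop at $n=\tau_R-1$ and let $R\to\infty$, as Doss and Park do. There is then no unfinished tour, and the right side of (4.4) can be replaced by $R^{-1}\sum_{r\le R}U_r$. Parts 1 and 2 follow as before. If the regenerations come from a minorization condition, the hypotheses of Part 3 imply that the tour sums of $\psi$ are square integrable (Hobert et al., 2002, Theorem 2). These sums have mean zero because $Z_n\to0$ almost surely. The iid central limit theorem and $n/R\to EN_1$ then give the normal limit.

**Remark 2** The proof uses the meaning of $f_h$ only through the identity $Pf_h=p(h)$. Under the corresponding conditions, it therefore also covers the variant of the method based on the importance-weighted density estimate of Chen (1994).
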